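# On the Number of Samples Needed for the Correct Structure of a Bayesian Network to Outscore All Others

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Bayesian Network (BN) is often learned by maximizing a penalized likelihood. Zuk, Margel and Domany gave an asymptotic bound on the probability that one fixed wrong graph outscores the correct one, and asked how to treat all wrong graphs together. We answer this question. Consider $n$ binary variables with at most $d$ parents each, whose local dependencies carry information at least $\epsilon$. We show that a description-length score, maximized over all graphs, finds the correct structure with probability $1-\delta$ from
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\epsilon}\Big[\log\frac{n^2}{\delta}+O\Big(d2^d\big(d+\log\tfrac1\epsilon\big)\Big)\Big]$$
samples, as $\epsilon\to0$. No learner can improve the leading term by more than a factor of two. For a single wrong graph, we replace their error exponent, which is exponentially small in $n$, by an asymptotically optimal one that does not depend on $n$. We also show that their bound, as stated, needs an additional hypothesis.

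## 1 Introduction

A Bayesian Network (BN) describes a joint distribution by a directed acyclic graph (DAG) and a table of conditional probabilities at each node. Early work on sample complexity asked when the learned *distribution* is accurate (Friedman and Yakhini 1996). In many applications the graph itself is of interest, and one asks how many samples are needed to find the correct *structure*, meaning its equivalence class.

Zuk et al. (2006) studied this question for the Minimum-Description-Length (MDL) score. Their main result (Theorem 2 there) states that a fixed graph which cannot represent the true distribution outscores the correct graph with probability at most $e^{-N(c-o(1))}$, where $N$ is the sample size and
$$c=\min\Big(\frac{\gamma^{2n}}6,\ \frac{IC^2}{48[n\log(\gamma/2)+1]^2\,4^n}\Big).\tag{1}$$
Here $\gamma$ is the smallest conditional probability and $IC$ is the smallest information content of an edge. They left open the treatment of all wrong graphs together, and with it the dependence of the sample size on $n$.

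Brenner and Sontag (2013) added independence tests to the score. They excluded false edges in all graphs of bounded in-degree, with a sample size quadratic in $n$ and in the inverse edge strength. Exact error exponents are known for trees (Tan et al. 2011). Global score maximization has been analyzed for Gaussian networks, under signal conditions on every ordering of the nodes (van de Geer and Bühlmann 2013; Zhou and Chang 2023), and for generalized linear networks, with a sample size polynomial in $n$ (Deng et al. 2026).

More is known for learners built from independence tests (Wadhwa and Dong 2021). Conditional mutual information $\epsilon$ can be detected from $\tilde O(1/\epsilon)$ samples (Bhattacharyya et al. 2021; Seyfried et al. 2025). A union bound over the tests then gives a sample size that is nearly optimal for fixed in-degree $d$, but in which $\log n$ is multiplied by a factor exponential in $d$. Gao et al. (2025) found the optimal order for poly-forests, measuring the dependence of binary variables in total variation. General lower bounds appear in (Ghoshal and Honorio 2017).

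Our main result, Theorem 2, is a finite-sample bound for the maximizer of the score over all DAGs. It is logarithmic in $n$ and does not involve $\gamma$. The in-degree enters only through an additive term, and the coefficient of $\log n$ is within a factor $2+o(1)$ of the best possible for any learner. Theorem 1 replaces (1) by $(1-o(1))\,IC/\log(1/IC)$, with optimal constant, for every graph that omits an adjacency. For graphs with wrong orientations, (1) turns out to be false, and the information content must also cover paths of length two.

Section 2 contains definitions and relative entropy estimates. The upper bounds are proved in section 3. Section 4 gives the lower bounds and the counterexample, and section 5 lists what remains open.

## 2 Preliminaries and Definitions

Let $X_1,\dots,X_n$ be binary random variables, $n\ge2$. Logarithms are natural. For a DAG $G$ with edge set $E(G)$, let $Pa_G(b)$ be the parents of $b$, let $Fa_G(b)=Pa_G(b)\cup\{b\}$, and let $|G|=\sum_b2^{|Pa_G(b)|}$ be its dimension.

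Two DAGs are equivalent if and only if they have the same adjacencies and the same v-structures (Verma and Pearl 1990). Equivalent DAGs have the same maximal likelihood, dimension and number of edges (Chickering 1995). A DAG is an *I-map* for a distribution if all the independencies it implies hold, and a *P-map* if in addition no others hold.

The data are $N$ independent samples from a BN $B^*$, whose distribution $P$ is strictly positive and has P-map $G^*$. The sample distribution is $\hat P$. The in-degrees of $G^*$ are at most $d$, and $\Delta$ is the largest number of neighbors of a node in $G^*$.

For a distribution $R$, we write $H_R(S)$ for the entropy of $X_S$, and similarly $H_R(b|S)$ and $I_R(b;W|S)$. Put $F_R(G)=\sum_bH_R(b|Pa_G(b))$. The maximal log-likelihood is $LL_N(G)=-NF_{\hat P}(G)$, and the score is
$$S_N(G)=LL_N(G)-\Psi|G|-\lambda|E(G)|,\qquad \Psi>0,\ \lambda\ge0.\tag{2}$$
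Zuk et al. take $\lambda=0$. The last term is the usual charge for describing the graph (Lam and Bacchus 1994; Chen and Chen 2008).

We say that a set $S$ not containing $a,b$ *links* $a$ and $b$ if one of the following holds in $G^*$:

1. $a$ and $b$ are adjacent;
2. they are not adjacent, and $a\to c\leftarrow b$ for some $c\in S$;
3. they are not adjacent, and have a common neighbor $c\notin S$ which is not a collider between them.

The information content $IC$ of Zuk et al. is the minimum of $I_P(a;b|S)$ over case 1. We define the *extended information content* $EC$ as the minimum over all three cases. It is positive because $G^*$ is a P-map. It quantifies adjacency and orientation faithfulness (Ramsey et al. 2006; Uhler et al. 2013), and it places no condition on pairs at distance three or more.

For $0<\epsilon\le1$, let $\mathcal B(n,d,\epsilon)$ be the class of networks as above with $EC\ge\epsilon$. Applying the chain rule to a node and its neighbors gives $\Delta\epsilon\le\log2$ in this class.

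Our rates are expressed through the following increasing function of $\epsilon$:
$$\rho_s(\epsilon)=\frac{(1-s)^2\,\epsilon}{1/s+\log(1/(s\epsilon))},\qquad 0<s\le\tfrac12 .\tag{3}$$
We have $\rho_{1/2}(\epsilon)=\epsilon/(8+4\log(2/\epsilon))$. For $s=(\log(1/\epsilon))^{-1/2}$ and $\epsilon\to0$, we have $\rho_s(\epsilon)=(1-o(1))\,\epsilon/\log(1/\epsilon)$.

### 2.1 Relative Entropy Properties

For $s=\frac12$, the first lemma is a standard comparison of relative entropy with Hellinger distance (Birgé and Massart 1998). Seyfried et al. (2025) combine that comparison with smoothing, as we do in Lemma 2. Letting $s$ be small gives the sharp constant. Put
$$\phi(p,q)=p\log\frac pq-p+q,\qquad g(p,q)=(1-s)p+sq-p^{1-s}q^s .$$
Both functions are nonnegative.

**Lemma 1** *For $p\ge0$ and $q>0$,*
$$\phi(p,q)\le\frac{1/s+\log^+(p/q)}{1-s}\,g(p,q).$$

**Proof** By homogeneity take $q=1$. Both functions vanish at $p=1$, and their derivatives are $\log p$ and $(1-s)(1-p^{-s})$. For $p\le1$ we have $p^{-s}-1\ge s\log(1/p)$. For $p\ge1$ we have $1-p^{-s}\ge\log p/(1/s+\log p)$. Integrate between $1$ and $p$. ∎

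For disjoint $\{b\},S,W$, define
$$z_R(b,S,W)=H_R(b|S)+E_R\log P(X_b|X_{S\cup W}).$$
Note that $z_P(b,S,W)=I_P(b;W|S)$. The next lemma shows that $z_R$ can be small only if $R$ is far from $P$.

**Lemma 2** *Suppose $I_P(b;W|S)\ge w\epsilon$, with $w\ge1$ and $0<\epsilon\le1$. Then every distribution $R$ satisfies*
$$w\rho_s(\epsilon)-s\,z_R(b,S,W)\le D(R\|P).$$

**Proof** Let $p_y=P(X_b=y|X_{S\cup W})$ and $q_y=R(X_b=y|X_S)$, choosing any conditional distribution where the latter is undefined. Put $t=s\epsilon\le\frac12$, $q_y'=\max(q_y,t)$ and $K=(1/s+\log(1/t))/(1-s)$.

If $q_y\ge t$, Lemma 1 gives $\phi(p_y,q'_y)\le Kg(p_y,q_y)$. The same holds if $q_y<t\le p_y$, since $g(p,\cdot)$ decreases on $[0,p]$. If $p_y,q_y<t$, then $\phi(p_y,q_y')\le t$, and this case occurs for at most one $y$.

The function $q\mapsto E_P[\phi(p_y,q)|X_S]$ is minimized at $q=P(X_b=y|X_S)$. Hence
$$w\epsilon\le I_P(b;W|S)\le E_P\sum_y\phi(p_y,q_y')\le K\Gamma+t,$$
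where $\Gamma=E_P\sum_yg(p_y,q_y)=1-E_P(q_{X_b}/p_{X_b})^s$. Thus $\Gamma\ge w\rho_s(\epsilon)$. Finally, Jensen's inequality gives
$$-sz_R-D(R\|P)=E_R\log\Big[\Big(\frac{q_{X_b}}{p_{X_b}}\Big)^s\frac{P(X)}{R(X)}\Big]\le\log(1-\Gamma)\le-\Gamma.\qquad∎$$

An *entropy functional* is an expression $\Phi(R)=E_R\,\alpha(X)-\sum_Sv_SH_R(S)$, with $\alpha$ any real function. Its *size* is $\|\Phi\|=\sum_S\lceil|v_S|\rceil2^{|S|}$. The size is subadditive and does not depend on $\alpha$. The next lemma is a Sanov bound in which the size takes the place of the alphabet size $2^n$. For $0\le\delta<1$ put
$$\nu=\min\{N,\ 2n+\log(1/\delta)\},\qquad \ell=4+\log\nu,\tag{4}$$
with $\nu=N$ when $\delta=0$.

**Lemma 3** *There is an event $\mathcal E$ of probability at least $1-\delta/3$ with the following property. If an entropy functional satisfies $\Phi(R)\le D(R\|P)$ for all $R$, then for every $u$,*
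$$\Pr\big(\mathcal E\text{ and }N\Phi(\hat P)\ge u+\ell\|\Phi\|\big)\le e^{-u}.$$

**Proof** Let $r^2=2n+\log(1/\delta)$. Let $\mathcal E$ be the event that $|\sqrt{N\hat P(x_S)}-\sqrt{NP(x_S)}|<r$ for all $3^n$ partial assignments $x_S$. The relative entropy between Bernoulli laws with means $p,q$ is at least $(\sqrt p-\sqrt q)^2$. By the Chernoff bound, $\mathcal E$ therefore fails with probability at most $2\cdot3^ne^{-r^2}\le\delta/3$.

Partition the simplex into convex cells according to the integers $\lfloor\sqrt{NR(x_S)}\rfloor$, for all $x_S$ with $v_S\ne0$. There are at most $\|\Phi\|$ such integers. On $\mathcal E$, each takes at most $2\sqrt\nu+2\le e^{\ell-2}$ values at $R=\hat P$. So at most $e^{(\ell-2)\|\Phi\|}$ cells are relevant.

Fix a cell. On it, $\theta(x_S)=(\lfloor\sqrt{NR(x_S)}\rfloor+1)^2/N$ is constant, and
$$-H_R(S)=\sum_{x_S}\big[R(x_S)\log\theta(x_S)+R(x_S)-\theta(x_S)\big]+\sum_{x_S}\phi\big(R(x_S),\theta(x_S)\big).$$
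The first sum is affine in $R$. By Lemma 1 with $s=\frac12$, each term of the second lies between $0$ and $2(\sqrt{\theta(x_S)}-\sqrt{R(x_S)})^2\le2/N$. Hence there is an affine function $\Lambda$ with $\Lambda\le N\Phi\le\Lambda+2\|\Phi\|$ on the cell.

For any convex set $\mathcal K$ of distributions on a finite alphabet, $\Pr(\hat P\in\mathcal K)\le\exp(-N\inf_{R\in\mathcal K}D(R\|P))$ (Csiszár 1984). Take for $\mathcal K$ the part of the cell where $\Lambda\ge u+(\ell-2)\|\Phi\|$. It contains every point of the cell with $N\Phi\ge u+\ell\|\Phi\|$. On it $ND(R\|P)\ge\Lambda(R)$, so its probability is at most $e^{-u-(\ell-2)\|\Phi\|}$. Sum over the cells. ∎

## 3 Learning the Correct Structure

We measure each wrong graph by the number of its local mistakes. These mistakes control both the likelihood that the graph loses and the noise in its score. They also control how many such graphs there are.

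### 3.1 Comparing a Graph with $G^*$

Fix a DAG $G$ with a topological order, and write $S_b=Pa_G(b)$. All statements in this subsection are deterministic.

**Lemma 4** *Let $\mathcal W$ be a set of nodes. For $b\in\mathcal W$, let $W_b$ be a set of nodes preceding $b$ and disjoint from $S_b$. Then for every $R$,*
$$\Phi_G(R):=F_R(G^*)-F_R(G)+\sum_{b\in\mathcal W}z_R(b,S_b,W_b)\le D(R\|P).$$

**Proof** The product $Q(x)=\prod_{b\notin\mathcal W}R(x_b|x_{S_b})\prod_{b\in\mathcal W}P(x_b|x_{S_b\cup W_b})$ is a probability distribution. So $-F_R(G)+\sum_{b\in\mathcal W}z_R=E_R\log Q\le E_R\log R$. Since $P$ factorizes over $G^*$, we also have $F_R(G^*)\le-E_R\log P$. Add the two inequalities. ∎

Let $\mathcal C(G)$ be the family of sets $T$ with $b\in T\subseteq Fa_G(b)$ for some $b$. This is the characteristic imset of Hemmecke et al. (2012). The node $b$, called the *head* of $T$, is the last element of $T$ in any topological order of $G$. In particular $|\mathcal C(G)|=|G|$. Put
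$$\mathcal C^+=\mathcal C(G)\setminus\mathcal C(G^*),\quad \mathcal C^-=\mathcal C(G^*)\setminus\mathcal C(G),\quad m^\pm=|\mathcal C^\pm|,\quad m=m^++m^-.$$

**Lemma 5** *$F_R(G^*)-F_R(G)$ can be written as an entropy functional of size at most $27m$.*

**Proof** Define $\mu_R$ by Möbius inversion, so that $H_R(S)=\sum_{T\subseteq S}\mu_R(T)$. Then $F_R(G)=\sum_{T\in\mathcal C(G)}\mu_R(T)$, and the difference involves only $\mathcal C^+$ and $\mathcal C^-$.

Number the nodes in a topological order of $G^*$. Label $T\in\mathcal C^+$ by its head $b$ in $G$, its largest element $j$, and the smallest element $a$ of the nonempty set $T\setminus Fa_{G^*}(j)$. The sets with a given label are exactly those with $L\subseteq T\subseteq U$, where
$$L=\{a,b,j\},\qquad U=\{x\in Fa_G(b):\ x\le j,\ \text{and either } x\in Fa_{G^*}(j)\text{ or }x\ge a\}.$$
They contribute
$$\sum_{L\subseteq T\subseteq U}\mu_R(T)=\sum_{L'\subseteq L}(-1)^{|L'|}H_R(U\setminus L').$$
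This has size $3^{|L|}2^{|U|-|L|}$, which is at most $27$ times the number of these sets. For $\mathcal C^-$, exchange the roles of the two graphs. ∎

Call an edge of $G$ *false* if its ends are not adjacent in $G^*$. Call a pair of nodes *violated* if it is not adjacent in $G$ and one of the following holds:

- it is adjacent in $G^*$;
- it is not adjacent in $G^*$, and some node is a common neighbor of the pair in both graphs and a collider between them in exactly one.

Let $f$ be the number of false edges and $w$ the number of violated pairs. Then $f\le m^+$, and $f+w=0$ exactly when $G$ is equivalent to $G^*$. Unless stated otherwise, $W_b$ now denotes the set of nodes $a$ preceding $b$ in the order of $G$ for which $\{a,b\}$ is violated, and $\mathcal W=\{b:W_b\neq\emptyset\}$. Thus $\sum_b|W_b|=w$.

**Lemma 6** *$I_P(b;W_b|S_b)\ge|W_b|\cdot EC$ for every $b\in\mathcal W$.*

**Proof** By the chain rule, it suffices to show that $a\in W_b$ is linked to $b$ by every set $S$ of predecessors of $b$ with $S_b\subseteq S$ and $a\notin S$. This is immediate if $a,b$ are adjacent in $G^*$. Otherwise let $c$ be the common neighbor in the definition.

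If $c$ is a collider only in $G$, then it follows $b$, so $c\notin S$ and case 3 applies. If $c$ is a collider only in $G^*$, then in $G$ it is a parent of $a$ or of $b$. It thus precedes its neighbor $b$, so $c\in S_b$ and case 2 applies. ∎

**Lemma 7** *Let $M=\sum_{b\in\mathcal W}2^{|S_b|}$ and $\kappa=(2d+8)2^d$. Then*
$$M\le4m^++2^dw,\qquad m^-\le\tfrac14m^++\kappa w .$$

**Proof** Let $k_b=|S_b|$, and let $m_b$ count the sets of $\mathcal C^+$ with head $b$. Suppose $k_b>d$, and let $j$ be the last element of $Fa_G(b)$ in a topological order of $G^*$. Some $a\in Fa_G(b)$ lies outside $Fa_{G^*}(j)$. Every subset of $Fa_G(b)$ containing $a,b,j$ is then in $\mathcal C^+$, so $m_b\ge2^{k_b-2}$. This proves the first inequality.

If $k_b\ge2d+8$, then $k_b\le2^{k_b/2}\le2^{k_b-d-4}$. Hence every $b$ satisfies
$$2^dk_b\le\tfrac14m_b+(2d+7)2^d.\tag{5}$$

Now let $T\in\mathcal C^-$ have head $j$ in $G^*$. At most $w$ nodes $j$ have a $G^*$-parent to which they are not adjacent in $G$. Suppose $j$ is not one of these. Let $b$ be the last element of $T$ in the order of $G$, and take $a\in T\setminus Fa_G(b)$. The nodes $a,b$ are not adjacent in $G$, so neither equals $j$. We therefore have $a\to j\leftarrow b$ in $G^*$, while in $G$ the node $j$ is adjacent to both and $j\to b$. So $a\in W_b$ and $j\in S_b$.

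It follows that at most $w+\sum_{b\in\mathcal W}k_b$ nodes are heads of sets in $\mathcal C^-$. Each is the head of at most $2^d$ sets, and (5) gives the second inequality. ∎

### 3.2 One Graph which is not an I-map

Let $ND_G(b)$ be the non-descendants of $b$ other than its parents, and let $J(G)=\max_bI_P(b;ND_G(b)|Pa_G(b))$. If $G$ is not an I-map for $P$, then $0<J(G)\le\log2$.

**Theorem 1** *Let $\Psi,\lambda=o(N)$, and suppose $G$ is not an I-map for $P$. Then for every $0<s\le\frac12$,*
$$\limsup_{N\to\infty}\frac1N\log\Pr\big(S_N(G)\ge S_N(G^*)\big)\le-\frac{\rho_s(J(G))}{1+s}.\tag{6}$$
*If $G$ omits an adjacency of $G^*$, then $J(G)\ge IC$. If $G$ has a violated pair, and in particular if $|G|\le|G^*|$, then $J(G)\ge EC$.*

**Proof** Let $b$ attain $J(G)$, and choose a topological order in which all its non-descendants precede it. Form $\Phi_G$ with $\mathcal W=\{b\}$ and $W_b=ND_G(b)$. Write $\rho=\rho_s(J(G))$ and $y=\rho/(1+s)$.

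If $S_N(G)\ge S_N(G^*)$, then $\Phi_G(\hat P)\ge z_{\hat P}-o(1)$. So either $\Phi_G(\hat P)\ge y-o(1)$, or $z_{\hat P}\le y$ and hence $\rho-sz_{\hat P}\ge y$. By Lemmas 4 and 2, both functionals are at most $D(\cdot\|P)$. Lemma 3 with $\delta=0$ bounds the probability of each alternative by $e^{-Ny+o(N)}$.

If $G$ omits an adjacency, its ends can be named so that $a\in ND_G(b)$, which gives $J(G)\ge IC$. If $w\ge1$, Lemma 6 gives $J(G)\ge EC$. If $w=0$, then $m^+\ge f\ge1$, and Lemma 7 gives $|G|-|G^*|=m^+-m^->0$. ∎

Suppose $G$ omits an adjacency. With $s=\frac12$, the exponent is at least $IC/(12+6\log(2/IC))\ge IC^2/13$, which always exceeds (1). With $s$ small, it is at least $(1-o(1))\,IC/\log(1/IC)$ as $IC\to0$.

### 3.3 All Wrong Graphs Together

Fix $0<\delta<1$ and put $A=\log(9n^2/\delta)$. From each equivalence class other than that of $G^*$, choose one DAG and one topological order. We use a union bound weighted by code lengths, as in (Barron and Cover 1991), with each class coded by its difference from $G^*$.

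**Lemma 8** *If $\Delta\le\nu$, the chosen DAGs satisfy $\sum_Ge^{-A(f+w)-\ell m}\le\delta/3$.*

**Proof** List the false edges of $G$, with their directions, and the violated pairs. The list is nonempty and determines the adjacencies of $G$. A triple formed by two false edges into the same node is always in $\mathcal C^+$. We claim that every other triple $T\in\mathcal C^+\cup\mathcal C^-$ consists of a listed pair and a $G^*$-neighbor of one of its members.

First, $T$ contains a listed pair. Otherwise the two graphs would have the same adjacencies and v-structures on $T$, and $T$ would lie in both families or in neither. This proves the claim when $T$ is connected in $G^*$. If $T$ is not connected in $G^*$, then $T\in\mathcal C^+$ and exactly one of the two edges into its head is false. The other joins neighbors in $G^*$, so the claim holds again.

A triple spanning exactly two edges is in $\mathcal C(G)$ if and only if it is a v-structure. So the class of $G$ is determined by the list and a selection of at most $m$ out of at most $2\Delta(f+w)$ candidate triples. A pair can be listed in three ways, and $\Delta e^{-\ell}\le e^{-4}$. The sum is therefore at most
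$$\big(1+3e^{-A}(1+e^{-\ell})^{2\Delta}\big)^{\binom n2}-1\le(1+4e^{-A})^{\binom n2}-1\le e^{2\delta/9}-1\le\delta/3.\qquad∎$$

We can now state the main result. Recall that $\kappa=(2d+8)2^d$ and that $\ell$ is given by (4).

**Theorem 2** *Let $B^*\in\mathcal B(n,d,\epsilon)$ and $0<s\le\frac12$. Suppose that*
$$\Psi\ge\frac{80\ell}s,\qquad \lambda+\frac\Psi4\ge A+\frac{\log n}s,\tag{7}$$
$$N\rho_s(\epsilon)\ge\log\frac{9n}\delta+s\Big(A+\lambda+\frac54\kappa\Psi\Big).\tag{8}$$
*Then, with probability at least $1-\delta$, every DAG $G$ not equivalent to $G^*$, of any in-degree, satisfies $S_N(G)<S_N(G^*)$.*

**Proof** Write $\rho=\rho_s(\epsilon)$. By (8), $N\ge1/\epsilon\ge\Delta$, so $\Delta\le\nu$. We work on the event $\mathcal E$ of Lemma 3 and discard two further events, each of probability at most $\delta/3$.

*Violated pairs cost likelihood.* Consider all disjoint $\{b\},S,W$ such that $W$ is nonempty, lies within distance two of $b$ in $G^*$, and satisfies $I_P(b;W|S)\ge|W|\epsilon$. Let $f(b,S)$ count the elements of $S$ not adjacent to $b$ in $G^*$. The functional $|W|\rho-sz_R(b,S,W)$ has size $3\cdot2^{|S|}$, and by Lemma 2 it is at most $D(R\|P)$. Apply Lemma 3 to it with
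$$u=\log(9n/\delta)+f(b,S)\log n+(|S|+2|W|)\ell .$$
At most $\Delta^2$ other nodes lie within distance two of $b$. So the sum of $e^{-u}$ over all these choices is at most
$$\frac\delta9\Big(1+\frac1n\Big)^n(1+e^{-\ell})^\Delta(1+e^{-2\ell})^{\Delta^2}\le\frac\delta9e^{1.02}<\frac\delta3 .$$
Outside the discarded event, using $|S|\le2^{|S|}$, all of them satisfy
$$sNz_{\hat P}(b,S,W)\ge N\rho|W|-\log(9n/\delta)-f(b,S)\log n-(4\cdot2^{|S|}+2|W|)\ell .$$
By Lemma 6, this applies to $(b,S_b,W_b)$ for every chosen $G$ and every $b\in\mathcal W$. Put $Z=N\sum_{b\in\mathcal W}z_{\hat P}(b,S_b,W_b)$. Summing over $b$ gives
$$sZ\ge w\big(N\rho-\log(9n/\delta)\big)-f\log n-(4M+2w)\ell.\tag{9}$$

*No graph gains much from noise.* By Lemma 5, $\|\Phi_G\|\le27m+3M$. By Lemma 4, we may apply Lemma 3 to $\Phi_G$ with $u=A(f+w)+\ell m$. By Lemma 8, outside an event of probability at most $\delta/3$, every chosen $G$ satisfies
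$$LL_N(G)-LL_N(G^*)+Z<A(f+w)+(28m+3M)\ell.\tag{10}$$

*The penalty covers the remainder.* Substitute (9) into (10). By $s\le\frac12$, Lemma 7 and (7), the terms containing $\ell$ add up to at most
$$\frac\ell s\Big(14m+\frac{11}2M+2w\Big)\le\frac\ell s\big(40m^++15\kappa w\big)\le\Psi\Big(\frac{m^+}2+\frac{\kappa w}4\Big).$$
By Lemma 7 again, the penalty of $G$ minus that of $G^*$ is at least
$$\Psi(m^+-m^-)+\lambda(f-w)\ge\Psi\Big(\frac34m^+-\kappa w\Big)+\lambda(f-w).$$
Since $m^+\ge f$, we obtain
$$S_N(G)-S_N(G^*)<f\Big(A+\frac{\log n}s-\lambda-\frac\Psi4\Big)+w\Big(A+\lambda+\frac54\kappa\Psi+\frac{\log(9n/\delta)-N\rho}s\Big).$$
Both brackets are nonpositive, by (7) and (8). Equivalent DAGs have equal scores, so the conclusion extends from the chosen DAGs to all wrong DAGs. ∎

**Corollary 1** *Let $d\ge1$ and $\epsilon\le1/e$, and take $\Psi=80\ell/s$ and $\lambda=A+(\log n)/s$. The conclusion of Theorem 2 holds whenever*
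$$N\ge c\,\frac{\log(1/\epsilon)}\epsilon\Big[\log\frac{n^2}\delta+Cd2^d\min\Big\{\log\frac n\delta,\ d+\log\frac1\epsilon\Big\}\Big],\tag{11}$$
*where $C$ is an absolute constant. For $s=\frac12$, $c$ is an absolute constant. For $s=(\log(1/\epsilon))^{-1/2}$, one can take $c\to1$ as $\epsilon\to0$, uniformly in $n,d,\delta$.*

**Proof** Condition (8) becomes $N\rho\ge(1+2s)A+100\kappa\ell$. The bound $\ell=O(\log(n/\delta))$ gives the first option in the minimum. For the second, use $\ell\le4+\log N\le4+N/x+\log x$ with $x=100\kappa/(s\rho)$. It then suffices that
$$(1-s)N\rho\ge(1+2s)A+100\kappa(4+\log x).$$
For both choices of $s$ we have $\log x=O(d+\log(1/\epsilon))$. Now use (3). ∎

With $s=\frac12$, the score requires no knowledge of $d$ or $\epsilon$. Theorem 2 also covers the score of Zuk et al. Taking $\lambda=0$ and $\Psi$ a large constant times $\log(n/\delta)$, it shows that $O(d2^d\epsilon^{-1}\log(1/\epsilon)\log(n/\delta))$ samples suffice.

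## 4 Lower Bounds and a Counterexample

Bhattacharyya et al. (2021) observed that the dependence between two copies of a rarely occurring bit is hard to detect. We use many such pairs in parallel.

**Theorem 3** *Let $\epsilon\le1/e$ and $\xi=\epsilon/\log(1/\epsilon)$.*

*(a) There is a two-node network with one edge and $IC=EC\ge\epsilon$ for which the empty graph outscores $G^*$ with probability at least $e^{-N\xi}$, for every $N$.*

*(b) Any learner that finds the correct class with probability at least $1-\delta$ for every network in $\mathcal B(n,1,\epsilon)$ needs*
$$N\ge\frac{\log(1/\epsilon)}\epsilon\,\log\frac{(1-\delta)\lfloor n/2\rfloor}\delta .$$

**Proof** For $p=1-e^{-\xi}$ we have $\xi(1-\xi)\le p\le\xi\le\epsilon$. So the binary entropy satisfies
$$h(p)\ge\xi(1-\xi)\big(\log(1/\epsilon)+1\big)=\epsilon+\xi(1-\epsilon-\xi)>\epsilon.$$
Decrease $p$ slightly, so that $h(p)>\epsilon$ and $1-p>e^{-\xi}$. Let $X$ be Bernoulli$(p)$, and let $Y$ be $X$ flipped with probability $\eta$. For small $\eta>0$ we have $I(X;Y)>\epsilon$ and $\Pr(X=Y=0)\ge e^{-\xi}$. If all samples equal $(0,0)$, both graphs have log-likelihood zero and the empty graph wins. This proves (a).

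For (b), let $B_0$ consist of $\lfloor n/2\rfloor$ independent such pairs, with an extra fair bit if $n$ is odd. Obtain $B_i$ by replacing the $i$-th pair with two independent Bernoulli$(\eta)$ bits. These networks lie in $\mathcal B(n,1,\epsilon)$ and have distinct classes.

Fix $N$ and let $\eta\to0$. The learner's guarantee passes to the limit by continuity. In the limit, the sample from $B_i$ has the law of the sample from $B_0$ conditioned on the $i$-th pair being always zero. That event has probability at least $e^{-N\xi}$. So under $B_0$ the learner outputs the class of $B_i$ with probability at least $(1-\delta)e^{-N\xi}$. Summing over $i$ gives $\delta\ge\lfloor n/2\rfloor(1-\delta)e^{-N\xi}$. ∎

Part (a) shows that the constant in Theorem 1 is asymptotically optimal. By part (b) and Corollary 1, for each $d\ge1$ the optimal sample size on $\mathcal B(n,d,\epsilon)$ is
$$\Theta\Big(\frac{\log(1/\epsilon)}{\epsilon}\log\frac n\delta\Big),$$
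uniformly over $n\ge2$, $\epsilon\le1/e$ and $\delta\le1/3$. If $\epsilon\to0$ and $d2^d(d+\log(1/\epsilon))=o(\log(n/\delta))$, the two bounds differ by a factor of at most $2+o(1)$. If also $\log n=o(\log(1/\delta))$, their ratio tends to one.

It remains to show that $EC$ cannot be replaced by $IC$. On four nodes $X,Y_1,Y_2,Z$, let $G^*$ have the edges $Y_1\to Y_2$, $X\to Y_i$ and $Z\to Y_i$ for $i=1,2$. Let $G$ be obtained by reversing the last four edges. Then $G^*$ asserts only $X\perp Z$, and $G$ asserts only $X\perp Z|Y_1,Y_2$. The graphs have the same adjacencies, but $|G|=11<14=|G^*|$. Lemma 4 of Zuk et al. overlooks this possibility.

**Proposition 1** *There are networks with P-map $G^*$, and with $\gamma$ and $IC$ bounded away from zero, for which $\limsup_N\frac1N\log\Pr(S_N(G)>S_N(G^*))$ is arbitrarily close to zero. Thus the bound (1) fails. Moreover, for $\delta<\frac12$ no learner has a sample size bounded in terms of $n,\gamma,IC,\delta$ alone.*

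**Proof** Let the variables take values $\pm1$, and put
$$P_0=\frac1{16}\Big(1+\frac{y_1y_2}2\Big)\Big(1+\frac{x(y_1+y_2)}4\Big)\Big(1+\frac{z(y_1-y_2)}4\Big).$$
This distribution is positive and factorizes over $G$. Since $(y_1+y_2)(y_1-y_2)=0$, it also has $X\perp Z$, so it factorizes over $G^*$.

No other conditional independence holds in $P_0$:

- $E[X|Y_1,Y_2,Z]=(Y_1+Y_2)/4$ is nonnegative when $Y_1=1$ and nonpositive when $Y_1=-1$. For each value of $Y_2$, one of these inequalities is strict. So $X$ and $Y_1$ are dependent given any subset of the other variables. The pairs $(X,Y_2)$ and $(Z,Y_i)$ are treated in the same way.
- The odds ratio of $(Y_1,Y_2)$ is $9$, $27/4$, $12$ or $9$, given nothing, $X$, $Z$ or both, respectively.
- $E[XZ|Y_i]=0$, whereas $E[X|Y_i]\,E[Z|Y_i]=\pm3/64$.

Let $P_\tau=P_0+\tau xy_1y_2z$ for small $\tau>0$. This keeps $X\perp Z$, destroys $X\perp Z|Y_1,Y_2$, and preserves the dependencies above. So $G^*$ is a P-map for $P_\tau$, and $\gamma$ and $IC$ have positive limits as $\tau\to0$.

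The values of $P_0$ are multiples of $1/64$. When $64$ divides $N$, the event $\hat P=P_0$ has probability at least $(N+1)^{-16}e^{-ND(P_0\|P_\tau)}$ (Cover and Thomas 1991). On this event the two likelihoods agree, and $G$ wins by its smaller dimension. Since $D(P_0\|P_\tau)\to0$, the first claim follows.

For the last claim, obtain $P'_\tau$ by adding $\tau z(y_1+y_2)$ to the last factor of $P_0$. Then $X$ and $Z$ are correlated, and $G$ is a P-map for $P'_\tau$. Both $P_\tau$ and $P'_\tau$ tend to $P_0$, so no fixed sample size distinguishes them for all $\tau$. ∎

## 5 Discussion

Although the number of competing graphs is super-exponential, maximizing a penalized likelihood over all of them needs only logarithmically many samples. For large networks with weak dependencies, it is within a factor of about two of the best possible learner.

The penalty must grow with $n$ for this to hold. Consider the plain BIC, $\Psi=\frac12\log N$ and $\lambda=0$, on $n$ independent fair bits. Each of $\lfloor n/2\rfloor$ disjoint pairs independently favors a false edge with probability $N^{-1/2+o(1)}$ (Zuk et al. 2006, Theorem 3). So BIC needs at least $n^{2-o(1)}$ samples.

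Three questions remain. The first is the factor of two in front of $\log n$. The second is the additive term in (11), which we have not shown to be optimal. The tests of Seyfried et al. (2025) are sublinear in $2^d$, and can give better bounds when $d$ is large compared with $\log\log n$. The third concerns the conditioning sets. Like $IC$, the quantity $EC$ is a minimum over sets of every size, whereas test-based learners need only sets of size at most $d$. We do not know whether Theorem 2 holds under that weaker assumption. Finally, our results concern sample size only, and assume that the score is maximized exactly.
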